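# The Value of One Bit of Memory in Infinitely Many-Armed Bandits with Deterministic Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a bandit problem with an unlimited pool of non-retainable arms, whose deterministic values are drawn independently from a distribution on $[0,1]$. The maximal value is unknown, and the agent is given an upper bound on the tail function. For this model, David and Shimkin proposed an algorithm that stores the best value seen and misses the optimal regret by a power of $\ln n$. We determine how much has to be remembered. For a power-law tail bound with exponent $\beta$, the optimal regret is of order $n^{\beta/(\beta+1)}$. We prove that an agent who sees only the time and the current reward has minimax regret of order $n^{(\beta+1)/(\beta+2)}$. One additional bit of memory restores the optimal order, with no logarithmic factor and without knowledge of the horizon. We also find the memoryless rate for every continuous, strictly increasing tail bound vanishing at zero, and prove the one-bit result for all such bounds that satisfy the growth assumption of David and Shimkin. Without a clock, the optimal order in the power-law case takes $\Theta(n^{1/(\beta+1)})$ memory states.

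**Keywords:** Many-armed bandits · Regret minimization · Finite memory

## 1 Introduction

An agent draws arms from an unlimited pool. Each arm has a fixed value, sampled independently from a common distribution, and pays that value whenever it is pulled. After every pull the agent either keeps the arm or gives it up for good and draws a new one. Its regret is measured against the largest value in the pool, which it does not know. A single observation therefore does not reveal whether an arm is good, and it seems that the agent must remember earlier values for comparison. We ask how much of this memory is needed.

The model is due to David and Shimkin [6,7]. Suppose that a fraction of order at least $x^\beta$ of the arms lies within $x$ of the maximum. Their lower bound on the regret is then of order $n^{\beta/(\beta+1)}$, and in [7] they attain it when old arms can be recalled. For non-retainable arms, their algorithm records the best value in an initial sample and waits for an arm that matches it. Its regret bound, the best published one that we know for this model, has an extra factor of $(\ln n)^{1/(\beta+1)}$. We show that the recorded real number can be replaced by one bit while the extra factor is removed, and that removing this last bit costs a power of $n$. For power-law tail bounds and values in $[0,1]$, the orders are as follows.

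| Available besides the current reward | Minimax regret | Case $\beta=1$ |
|---|---|---|
| Clock | $n^{(\beta+1)/(\beta+2)}$ | $n^{2/3}$ |
| Clock and one bit | $n^{\beta/(\beta+1)}$ | $n^{1/2}$ |
| $S\ge n^\gamma$ states, no clock ($\gamma>0$ fixed) | $n/S+n^{\beta/(\beta+1)}$ | $n/S+n^{1/2}$ |

The lower bound in the first row reflects a conflict between the possible maximal values. Each of them needs its own period of search, during which all lower arms are discarded repeatedly. A pool with a low maximum pays for all these periods. One bit resolves the conflict, because it lets the agent wait on a fairly good arm until the relevant period arrives.

Infinitely many arms with stochastic rewards were studied, without memory constraints, in [2,13]. Herschkorn, Peköz and Ross [10] maximize the long-run average reward of Bernoulli arms while retaining nothing about discarded arms. Their policies count outcomes of the current arm, and their criterion does not distinguish between sublinear regret rates. Chaudhuri and Kalyanakrishnan [3] bound the number of arms whose statistics are stored. Lyu and Huang [11] study one-bit memory in Lipschitz bandits, where adaptively chosen batch boundaries can carry further information. In our model the clock is independent of the data.

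More broadly, our notion of memory goes back to Cover [4], who showed that a clock makes a very small memory powerful in the two-armed bandit, and to Cover and Hellman [5], who studied rules without a clock. See [1] for a survey. In the secretary problem, Rubin and Samuels [12] allow one candidate to be remembered, and Gnedin and Carreira [9] study memoryless rules for a known distribution. The choice in those problems is final. Here an arm can be held and later replaced, and our one-bit algorithm depends on this.

Section 2 defines the model and recalls the general lower bound. Section 3 treats memoryless and one-bit policies. Section 4 covers an unknown horizon, fixed distributions with a density, and policies without a clock. Section 5 lists the questions that remain.

## 2 Model Formulation and Lower Bound

Arm values are independent copies of a random variable $\boldsymbol\mu$ with distribution $F$ on $[0,1]$, and $\mu^*$ is the maximum of its support. A new arm is drawn at time $1$. We write $r(t)$ for the value of the arm pulled at time $t$, and
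$$regret(n)=E\Big[\sum_{t=1}^n(\mu^*-r(t))\Big].$$

**Definition 1.** *An $S$-state policy has a memory state $s_t\in\{1,\dots,S\}$, with $s_1$ fixed. At time $t$, a measurable rule $\pi_t(s_t,r(t),\omega)$ determines $s_{t+1}$ and whether the current arm is kept or discarded. Here $\omega$ is a random seed independent of the pool. A discarded arm is lost, and a new one is drawn at time $t+1$. The policy is* memoryless *if $S=1$.*

We use the following notation.

- The *tail bound* $D:[0,1]\to[0,\infty)$ is continuous and strictly increasing, with $D(0)=0$. The class $\mathcal F(D)$ consists of all $F$ such that $P(\boldsymbol\mu\ge\mu^*-D(\epsilon))\ge\epsilon$ for every $\epsilon\in[0,1]$. In the terminology of [7], $D$ is an upper bound on the tail function of $F$.
- We put $G(g)=D^{-1}(\min\{g,D(1)\})$, so that
$$P(\boldsymbol\mu\ge\mu^*-g)\ge G(g)\qquad\text{for all }F\in\mathcal F(D).\tag{1}$$
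- For large $n$, the numbers $\epsilon^*=\epsilon^*(n)$ and $\epsilon^\circ=\epsilon^\circ(n)$ are the unique solutions of
$$nD(\epsilon^*)=\frac1{\epsilon^*},\qquad nD(\epsilon^\circ)=\frac1{\epsilon^\circ D(\epsilon^\circ)}.\tag{2}$$
Both tend to zero.
- $R_S(n)$ is the infimum, over $S$-state policies, of the worst-case regret on $\mathcal F(D)$. Policies may depend on $D$ and, unless stated otherwise, on $n$.

Implied constants, and the meaning of "large $n$", may depend on $D$.

Let $N$ be the number of arms drawn by time $n$. The decision to draw an arm is independent of its value, so
$$regret(n)\ge(\mu^*-E[\boldsymbol\mu])\,E[N].\tag{3}$$

The following growth condition is taken from [7]. We invoke it only for the one-bit algorithm.

**Assumption 1.** *There are $M>1$ and $1\le\alpha<e$ such that $D(\epsilon)\le MD(\epsilon_0)\alpha^{\epsilon/\epsilon_0}$ whenever $0<\epsilon_0\le\epsilon\le1$.*

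With $\kappa=M\alpha^2$ and $\tau=\log_2\kappa$, it gives $D(\epsilon)\le\kappa D(\epsilon/2)$. Iterating,
$$D(\epsilon)\le\kappa(\epsilon/\epsilon_0)^\tau D(\epsilon_0),\qquad0<\epsilon_0\le\epsilon\le1.\tag{4}$$

*Example 1.* The power-law bound $D(\epsilon)=A\epsilon^{1/\beta}$, with $A,\beta>0$, satisfies Assumption 1. In this case
$$1/\epsilon^*=\Theta\big(n^{\beta/(\beta+1)}\big),\qquad nD(\epsilon^\circ)=\Theta\big(n^{(\beta+1)/(\beta+2)}\big).$$

Our benchmark is the lower bound of David and Shimkin [6,7]. We include a short proof of the form that we use.

**Theorem 1.** *There is $c>0$ such that, for large $n$, every policy has worst-case regret at least $c/\epsilon^*(n)$ on $\mathcal F(D)$. This holds even with unlimited memory and retainable arms.*

*Proof.* Take $\boldsymbol\mu=1-\min\{D(U),1\}$ with $U$ uniform on $[0,1]$, and let $\Delta=1-E[\boldsymbol\mu]>0$. With probability at least $1/2$, each of the first $\lfloor1/(2\epsilon^*)\rfloor$ arms of the pool is at least $D(\epsilon^*)$ below $\mu^*$. On this event, either $N\ge1/(2\epsilon^*)$ or every step loses at least $D(\epsilon^*)$. One of these alternatives has probability at least $1/4$. By (2) and (3), the regret is at least $\Delta/(8\epsilon^*)$. □

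## 3 Optimal Memory Size

We first find the minimax order for memoryless policies. We then show that, under Assumption 1, two states attain the order of Theorem 1.

### 3.1 Memoryless Policies

A natural memoryless policy lowers a threshold slowly from $1$ and keeps the first arm that reaches it.

---
**Algorithm 1.** Single Sweep

1. **Input:** $D$ and $n$. Set $g=D(\epsilon^\circ)$ and $L=\lceil1/\epsilon^\circ\rceil$.
2. Divide time into windows of $L$ steps, labelled $j=\lfloor1/g\rfloor,\dots,1,0$ in this order.
3. In window $j$, keep the current arm if and only if its value is at least $jg$.
4. After window $0$, always keep the arm.

---

A general memoryless policy may accept arbitrary sets of values, give up arms that it has accepted, and randomize. The next theorem shows that this freedom gains at most a constant factor.

**Theorem 2.** *Let $d=\min\{D(1/4),1\}$, and let $n$ be so large that $\epsilon^\circ\le1/16$ and $D(\epsilon^\circ)\le d/4$. Then*
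$$\frac{d^2}{256}\,nD(\epsilon^\circ)\le R_1(n)\le7\,nD(\epsilon^\circ),$$
*and Algorithm 1 achieves the upper bound.*

*Example 1 (continued).* Here $R_1(n)=\Theta(n^{(\beta+1)/(\beta+2)})$. This exceeds the order of Theorem 1 by the factor $n^{1/((\beta+1)(\beta+2))}$.

*Proof of the upper bound.* The sweep lasts at most $(2/g)(2/\epsilon^\circ)=4ng$ steps. An arm is accepted by window $0$ at the latest, and is then kept forever. Let $J$ be the window of acceptance, and let $j^*=\max\{\lfloor\mu^*/g\rfloor-1,0\}$.

By (1), a new arm in a window $j\le j^*$ is accepted with probability at least $\epsilon^\circ$. Hence $P(j^*-J\ge i)\le e^{-i}$ for $i\ge1$. Since $j^*g\ge\mu^*-2g$, the accepted arm is at most $(2+\frac1{e-1})g\le3g$ below $\mu^*$ in expectation. The regret is therefore at most $7ng$. □

*Proof of the lower bound.* Choose a power of two $m\ge2$ such that $g=d/(2m)$ lies in $(D(\epsilon^\circ)/2,\,D(\epsilon^\circ)]$. Put
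$$p=G(g)\le\epsilon^\circ,\qquad x_i=d/2+ig\quad(0\le i\le m).$$
For $0\le a<b\le m$, let $p_{ab}=G(x_b-x_a)\le1/4$. With $\delta_x$ denoting a unit mass at $x$, define
$$B=\tfrac12\delta_0+\tfrac12\delta_{d/2},\qquad F_{ab}=\tfrac12B+(\tfrac12-p_{ab})\delta_{x_a}+p_{ab}\delta_{x_b}.$$

Each $F_{ab}$ belongs to $\mathcal F(D)$. For $\epsilon\le p_{ab}$, the top atom provides the required mass. For $p_{ab}<\epsilon\le1/2$, we have $D(\epsilon)\ge x_b-x_a$, and the top two atoms provide it. For $\epsilon>1/2$, we have $D(\epsilon)\ge d\ge x_b$. Similarly, $B\in\mathcal F(D)$.

Fix a memoryless policy, and let $R$ be its largest regret on these distributions. If $R>ng/32$, then $R\ge nD(\epsilon^\circ)/64$ and we are done. Suppose that $R\le ng/32$. We will show that the policy draws many arms under $B$.

*Step 1: separating two values takes a period of search.* Fix the seed $\omega$ and a time $t\le n$. Probabilities in this step are over the pool alone. Let $\mathcal A_u$ be the set of values that the policy discards at time $u$. Since the policy is memoryless, this set depends on neither the history nor the distribution. Put
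$$\sigma(x)=\max\{u<t:\ x\in\mathcal A_u\},$$
with $\sigma(x)=0$ if there is no such $u$. For a set of times $I$, let $h_F(I)$ be the expected number of arms drawn during $I$ under $F$.

We have $r(t)=x$ exactly when an arm of value $x$ is drawn at some time in $(\sigma(x),t]$. At most one such draw can occur. Consequently,
$$P_F(r(t)=x)=F(\{x\})\;h_F\big((\sigma(x),t]\big).\tag{5}$$

Call the index interval $[a,b]$ *good* if $P_{F_{ab}}(r(t)=x_b)\ge3/4$. Since $F_{ab}(\{x_a\})\ge1/4$, for a good interval (5) gives
$$h_{F_{ab}}\big((\sigma(x_b),t]\big)\ge\frac3{4p_{ab}},\qquad h_{F_{ab}}\big((\sigma(x_a),t]\big)\le1\le\frac1{4p_{ab}}.$$
Thus $\sigma(x_b)<\sigma(x_a)$, and the *period* $W_{ab}=(\sigma(x_b),\sigma(x_a)]$ satisfies
$$h_{F_{ab}}(W_{ab})\ge\frac1{2p_{ab}}.\tag{6}$$

*Step 2: many periods are disjoint.* We use a dyadic argument of the kind used to test sortedness [8]. Let $\omega$ be random, and let $t$ be independent of it and uniform on $\{1,\dots,n\}$. Under $F_{ab}$, every value other than $x_b$ loses at least $(b-a)g$. By Markov's inequality,
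$$P_{\omega,t}\big([a,b]\text{ is not good}\big)\le\frac{4R}{n(b-a)g}\le\frac1{8(b-a)}.$$

Consider the dyadic intervals $[i2^k,(i+1)2^k]\subseteq[0,m]$. Call a unit interval *clean* if both halves of every longer dyadic interval containing it are good. In particular, a clean interval is good. A given unit interval fails to be clean with probability at most $2\sum_{k\ge0}2^{-k}/8=1/2$. The expected number of clean intervals is therefore at least $m/2$.

If the halves $[a,c]$ and $[c,b]$ of a dyadic interval are both good, then $W_{ac}$ and $W_{cb}$ partition $(\sigma(x_b),\sigma(x_a)]$. Two distinct clean intervals lie in different halves of the smallest dyadic interval containing both. Applying the partition property at each level, their periods are contained in the periods of these halves. Hence the periods of distinct clean intervals are disjoint.

*Step 3: the distribution $B$ pays for every period.* Fix $\omega$, $t$ and a clean interval $[a,a+1]$. Cut its period into consecutive pieces, starting from the left. A piece ends as soon as each of the values $0$ and $d/2$ has belonged to $\mathcal A_u$ at some time $u$ in the piece. This gives $q$ complete pieces and at most one incomplete piece.

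In each piece, some $v\in\{0,d/2\}$ is not discarded before the last step of the piece. So at most one arm of value $v$ is drawn during the piece. Since $F_{a,a+1}(\{v\})\ge1/4$, the expected number of draws in the piece under $F_{a,a+1}$ is at most $4$. By (6), $4(q+1)\ge1/(2p)$. As $p\le1/16$, this yields $q\ge1/(16p)$.

Under $B$, every arm has value $0$ or $d/2$, so a discard occurs in every complete piece. All pieces end before time $n$, and the periods of clean intervals are disjoint. Thus, under $B$, the number $N$ is at least $1/(16p)$ times the number of clean intervals. Averaging over $\omega$ and $t$ gives $E_B[N]\ge m/(32p)$. By (3) and (2),
$$R\ge\frac d4\cdot\frac m{32p}=\frac{d^2}{256\,gp}\ge\frac{d^2}{256\,\epsilon^\circ D(\epsilon^\circ)}=\frac{d^2}{256}\,nD(\epsilon^\circ).\qquad\square$$

### 3.2 One Bit of Memory

Algorithm 1 loses because it draws new arms while its threshold is still far above $\mu^*$. The next algorithm performs a sequence of increasingly fine sweeps. In each sweep it holds the arm found in the previous one, and releases that arm only when the threshold comes close to its value. The held arm thus serves as the record of earlier observations. The bit is needed to distinguish it from a newly drawn arm of the same value.

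---
**Algorithm 2.** Repeated Sweeps with One Bit

1. **Input:** $D$ and $n$, with $D(\epsilon^*)\le1/2$. Let $K$ be the largest integer with $2^{-K}\ge D(\epsilon^*)$. Set
$$g_k=2^{-k},\qquad p_k=G(g_k),\qquad L_k=\lceil2(K-k+1)/p_k\rceil.$$
2. Divide time into phases $k=1,\dots,K$. Phase $k$ consists of windows of $L_k$ steps, labelled $j=2^k+4,\dots,1,0$ in this order.
3. Start in state HOLD. In window $j$ of phase $k$, with current value $x$:
   - In state HOLD, if $j=\lfloor x/g_k\rfloor+4$, discard the arm and move to SEARCH. Otherwise keep it.
   - In state SEARCH, if $x\ge jg_k$, keep the arm and move to HOLD. Otherwise discard it.
4. After phase $K$, always keep the arm.

---

The algorithm is deterministic, and its bit is simply its previous decision. If the horizon ends before phase $K$ does, the schedule is cut short.

**Theorem 3.** *Under Assumption 1, there is $C$ such that the regret of Algorithm 2 is at most $C/\epsilon^*(n)$ for every $F\in\mathcal F(D)$ and every $n$ for which the algorithm is defined. Hence $R_S(n)=\Theta(1/\epsilon^*(n))$, uniformly in $S\ge2$.*

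*Example 1 (continued).* The regret is $O(n^{\beta/(\beta+1)})$. Together with Theorem 2, this shows that exactly two states are needed for the optimal order, for every $\beta>0$.

*Remark 1.* The bit is not needed for every tail bound. For $D(\epsilon)=1/\ln(e/\epsilon)$, both $1/\epsilon^*$ and $nD(\epsilon^\circ)$ are of order $n/\ln n$.

*Proof of Theorem 3.* Losses are nonnegative, so it suffices to bound the loss over all $K$ phases and $n$ further steps.

*Structure of a phase.* Suppose that phase $k$ begins in state HOLD with an arm of value $x$. This arm is discarded at the first step of window
$$j_0=\lfloor x/g_k\rfloor+4\in\{4,\dots,2^k+4\}.$$
The search ends in some window $J$ with $0\le J\le j_0$, because window $0$ accepts every arm. The accepted value $x'$ satisfies $\lfloor x'/g_k\rfloor+4>J$, so it is kept for the rest of the phase. By induction, every phase begins and ends in state HOLD and contains exactly one search.

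Let $Z_k$ be the distance from $\mu^*$ of the arm held at the end of phase $k$, and let $Z_0\le1$ be that of the first arm. In phase $k$, put
$$j^*=\max\{\lfloor\mu^*/g_k\rfloor-1,0\},\qquad j_1=\min\{j_0-1,j^*\},\qquad\xi_k=(j_1-J)^+.$$
By (1), each new arm in a window $j\le j_1$ is accepted with probability at least $p_k$. The event $\xi_k\ge i$ requires $i$ full windows of such draws to fail. Its probability is thus at most $e^{-2i(K-k+1)}$, and
$$E[\xi_k]\le\frac1{e^{2(K-k+1)}-1}\le4^{-(K-k+1)}.\tag{7}$$

*Accumulation of errors.* We have $(j_0-1)g_k\ge x+2g_k$ and $j^*g_k\ge\mu^*-2g_k$. The accepted value is at least $(j_1-\xi_k)g_k$. Therefore
$$Z_k\le\max\{Z_{k-1}-2g_k,\ 2g_k\}+\xi_kg_k.$$
Let $Y_k=(Z_k-2g_k)^+$, so that $Y_0=0$. Since $g_{k-1}=2g_k$, the last inequality gives $Y_k\le Y_{k-1}+\xi_kg_k$. By (7),
$$E[Y_k]\le\sum_{i=1}^Kg_i\,4^{-(K-i+1)}\le\frac{g_K}2.$$
Hence
$$E[Z_k]\le\tfrac52g_k,\qquad0\le k\le K.\tag{8}$$

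*Cost of a phase.* Since $x\le\mu^*$, we have $j_0-j_1\le5$. The search thus occupies at most $6+\xi_k$ windows, and its expected loss is at most $6.25L_k$.

Every other step of the phase loses $Z_{k-1}$ or $Z_k$. The phase has $(2^k+5)L_k\le3.5L_k/g_k$ steps, so by (8) the expected loss of these other steps is at most $7.5g_k\cdot3.5L_k/g_k=26.25L_k$. Adding the steps after phase $K$, we obtain
$$regret(n)\le33\sum_{k=1}^KL_k+\tfrac52\,ng_K.\tag{9}$$

*Summation.* The choice of $K$ gives $ng_K<2/\epsilon^*$ and $p_K\ge\epsilon^*$. Let $d_1=\min\{1,D(1)\}$. Then $D(p_k)\ge d_1g_k$ and $D(p_K)\le g_K$, so (4) yields
$$\frac1{p_k}\le\Big(\frac\kappa{d_1}\Big)^{1/\tau}\frac{2^{-(K-k)/\tau}}{p_K}.$$
Since $L_k\le3(K-k+1)/p_k$,
$$\sum_{k=1}^KL_k\le\frac{3(\kappa/d_1)^{1/\tau}}{(1-2^{-1/\tau})^2}\cdot\frac1{\epsilon^*}.$$
Substituting in (9) proves the upper bound. The matching lower bound is Theorem 1. □

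## 4 Extensions

We now remove the knowledge of the horizon, show that the memoryless lower bound persists for fixed distributions with a density when $\beta\ge1$, and determine the memory needed without a clock.

### 4.1 Anytime Algorithm

Let $i_0$ be the first nonnegative integer for which Algorithm 2 is defined with horizon $2^{i_0}$. Run the algorithm in consecutive blocks, with horizons $2^{i_0},2^{i_0+1},\dots$. At the end of each block, discard the arm and reset the bit. This is again a two-state policy, and it does not depend on $n$.

**Corollary 1.** *Under Assumption 1, this policy has regret $O(1/\epsilon^*(n))$ for all $n\ge2^{i_0}$, uniformly over $\mathcal F(D)$.*

*Proof.* Every block that starts by time $n$ has length $2^i\le2n$. By (2) and (4),
$$\frac{2n}{2^i}\le\kappa\Big(\frac{\epsilon^*(2^i)}{\epsilon^*(2n)}\Big)^{1+\tau},\qquad\text{so}\qquad\frac1{\epsilon^*(2^i)}\le\Big(\frac{\kappa2^i}{2n}\Big)^{1/(1+\tau)}\frac1{\epsilon^*(2n)}.$$
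The bounds of Theorem 3 for these blocks therefore sum to $O(1/\epsilon^*(2n))$. Finally, $1/\epsilon^*(2n)=2nD(\epsilon^*(2n))\le2nD(\epsilon^*(n))=2/\epsilon^*(n)$. □

### 4.2 Fixed Distributions with a Density

The distributions in the proof of Theorem 2 have atoms and depend on $n$. For $\beta\ge1$, neither feature is necessary. For $\theta\in[1/2,1]$, let $F_\theta$ be given by
$$P(\boldsymbol\mu\ge\theta-x)=(x/\theta)^\beta,\qquad0\le x\le\theta.$$
Its tail function is $\theta\epsilon^{1/\beta}$, which is within a factor of two of the bound $D(\epsilon)=\epsilon^{1/\beta}$. Write $regret_\theta$ for the regret under $F_\theta$.

**Theorem 4.** *Let $\beta\ge1$. For every memoryless policy, every $n$ and every $R>0$, the set $\{\theta\in[1/2,1]:regret_\theta(n)\le R\}$ has Lebesgue measure at most*
$$\frac{2R}n+128\cdot4^\beta\,\frac{R^{\beta+2}}{n^{\beta+1}}.$$
*Consequently, for every sequence of memoryless policies, one for each horizon, almost every $\theta$ satisfies*
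$$\limsup_{n\to\infty}\frac{regret_\theta(n)}{n^{(\beta+1)/(\beta+2)}}>0.$$

*Example 1 (continued).* For $\beta=1$, the values are uniform on $[0,\theta]$. Memoryless policies can have regret $o(n^{2/3})$ only on a null set of $\theta\in[1/2,1]$. A single one-bit policy has regret $O(\sqrt n)$ for all these $\theta$.

*Proof of Theorem 4.* The regret is continuous in $\theta$, because $F_\theta$ is continuous in total variation. So the set in question is measurable. Let $\lambda$ be its measure, and put $g=2R/n$ and $p=g^\beta$. We may assume that $\lambda>g$. By averaging over translates of $g\mathbb Z$, the set contains points $\theta_0<\dots<\theta_m$ that are at least $g$ apart, with $m+1\ge\lambda/g$.

*A coupling.* Take a Poisson process of unit intensity with points $(z,x,y)\in(0,\infty)\times[0,1]\times(0,\infty)$. Call a point a *$\theta$-point* if $x<\theta$ and $y\le\beta(\theta-x)^{\beta-1}$. The $z$-coordinates of the $\theta$-points form a Poisson process of rate $\theta^\beta$. Their $x$-coordinates, listed in order of $z$, are independent samples from $F_\theta$ and are independent of the $z$-coordinates. We use them as the pool for $F_\theta$.

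Run the policy on all these pools with the same seed. Let $t$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Let $\Lambda(\theta)$ be the $z$-coordinate of the arm pulled at time $t$ in the run for $\theta$.

*Monotonicity.* We claim that $\Lambda(\theta')\le\Lambda(\theta)$ whenever $\theta\le\theta'$. Since $\beta\ge1$, the $\theta$-points form a subsequence of the $\theta'$-points. Extend the discard sets by putting $\mathcal A_u=[0,1]$ for $u>n$. An arm of value $x$ drawn at time $u$ is then replaced at time
$$\varphi(u,x)=1+\min\{w\ge u:\ x\in\mathcal A_w\},$$
which is nondecreasing in $u$.

Let $v_i$ be the value of the $i$th $\theta$-point, and let $u_i$ and $u_i'$ be the times at which it is drawn in the runs for $\theta$ and $\theta'$. We have $u_1'\ge u_1=1$, and inductively
$$u_{i+1}'\ge\varphi(u_i',v_i)\ge\varphi(u_i,v_i)=u_{i+1}.$$
If the run for $\theta$ pulls its $i$th point at time $t$, then $\varphi(u_i',v_i)\ge u_{i+1}>t$. So the run for $\theta'$ has not moved beyond that point by time $t$, which proves the claim.

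*Size of the decrease.* Fix $1\le i\le m$. Call the $\theta_i$-points with $x>\theta_i-g$ the *top points*. Their $z$-coordinates form a Poisson process of rate $p$. They lie in a region disjoint from that of the $\theta_{i-1}$-points, so they are independent of $\Lambda(\theta_{i-1})$. The probability that some top point has its $z$-coordinate in
$$\big[\Lambda(\theta_{i-1})-1/(4p),\ \Lambda(\theta_{i-1})\big]$$
is therefore at most $1/4$.

On the other hand, by Markov's inequality, the run for $\theta_i$ pulls a top point at time $t$ with probability at least $1-R/(ng)=1/2$. The nonnegative difference $\Lambda(\theta_{i-1})-\Lambda(\theta_i)$ is thus at least $1/(4p)$ with probability at least $1/4$. Summing over $i$,
$$E[\Lambda(\theta_0)]\ge\frac m{16p}.$$

*Conclusion.* In the run for $\theta_0$, the number of arms drawn is independent of the $z$-coordinates of the $\theta_0$-points. Hence $E[\Lambda(\theta_0)]\le\theta_0^{-\beta}E[N]\le2^\beta E[N]$. Moreover, $\mu^*-E[\boldsymbol\mu]=\theta_0\beta/(\beta+1)\ge1/4$, so (3) gives $E[N]\le4R$. It follows that $m\le64\cdot2^\beta g^\beta R$. The first assertion now follows from $\lambda\le(m+1)g$.

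For the second assertion, take $R=\eta\,n^{(\beta+1)/(\beta+2)}$. By Fatou's lemma, the set of $\theta$ for which the normalized regret tends to zero has measure at most $128\cdot4^\beta\eta^{\beta+2}$. Let $\eta\to0$. □

### 4.3 Policies Without a Clock

So far the clock has not been counted as memory. Call an $S$-state policy *time-invariant* if it applies the same rule at every step, using fresh independent randomness each time. The rule may still depend on $D$ and $n$. Let $\bar R_S(n)$ be the minimax regret of such policies on $\mathcal F(D)$. Throughout this subsection, $D(\epsilon)=A\epsilon^{1/\beta}$.

The following algorithm stores a rounded maximum. It uses rare random transitions in place of counting, a standard device in finite-memory learning [1,5].

---
**Algorithm 3.** Time-Invariant Sampling

1. **Input:** $A$, $\beta$ and an integer $m\ge1$. Set $g=1/m$, $p=G(g)$ and $\ell=\lfloor1/\beta\rfloor+1$.
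2. The state is $(i,j)\in\{0,\dots,\ell\}\times\{0,\dots,m\}$, initially $(\ell,0)$. Let $x$ denote the current value.
3. If $i\ge1$, replace $j$ by $\max\{j,\lfloor x/g\rfloor\}$, discard the arm, and decrease $i$ by one with probability $p$.
4. If instead $i=0$, keep the arm when $x\ge jg$. When $x<jg$, discard it and decrease $j$ by one with probability $p$.

---

**Theorem 5.** *Let $D(\epsilon)=A\epsilon^{1/\beta}$ and fix $\gamma>0$. For large $n$ and all $S\ge n^\gamma$,*
$$\bar R_S(n)=\Theta\Big(\frac nS+n^{\beta/(\beta+1)}\Big),$$
*with constants that depend only on $A$, $\beta$ and $\gamma$.*

Since $\bar R_S(n)$ is nonincreasing in $S$, the optimal order without a clock requires, and is attained with, $\Theta(n^{1/(\beta+1)})$ states.

*Proof of the upper bound.* The duration $T$ of the stage $i\ge1$ of Algorithm 3 is a sum of $\ell$ independent geometric variables of mean $1/p$, and is independent of the pool. Let $Z$ be the distance from $\mu^*$ of the best value seen in this stage. Then $Z\le A$, and for $g\le z<A$,
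$$P(Z>z)\le E\big[(1-G(z))^T\big]\le\big(p/G(z)\big)^\ell=(g/z)^{\beta\ell}.$$
Since $\beta\ell>1$, we get $E[Z]=O(g)$.

The stage $i=0$ starts with a threshold $jg\in(\mu^*-Z-g,\,\mu^*]$. The first decrease of $j$, or an earlier acceptance, occurs within $1/p$ steps in expectation. After a decrease, each draw is accepted with probability at least $p$. The search thus takes at most $2/p$ steps in expectation, and the expected number of decreases is at most $2$. The accepted arm is kept forever, so
$$regret(n)\le\frac{\ell+2}p+n\big(E[Z]+3g\big)=O\Big(m^\beta+\frac nm\Big).$$
Take $m=\min\{\lfloor S/(\ell+1)\rfloor-1,\ \lceil n^{1/(\beta+1)}\rceil\}$. □

*Proof of the lower bound.* By Theorem 1, it suffices to prove a bound of order $n/S$ for $n^\gamma\le S\le n$. With $d$ as in Theorem 2, put
$$q=\lfloor6/(\gamma\beta)\rfloor+1,\qquad m=qS,\qquad g=d/m,\qquad p=G(g)\le1/4.$$
Let $H=\sum_{i=1}^m1/i$, and let $x_i=ig$ for $0\le i\le m$.

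For $1\le j\le m$, let $F_j$ give mass $p$ to $x_j$, mass $1/(2H(j-i))$ to each $x_i$ with $i\le j-2$, and the remaining mass to $x_{j-1}$. The top two atoms have total mass at least $1/2+1/(2H)$. As in the proof of Theorem 2, it follows that $F_j\in\mathcal F(D)$. Also,
$$(j-i)\,F_j(\{x_i\})\ge\frac1{2H}\qquad\text{for all }i<j.\tag{10}$$

Fix a time-invariant policy and let it run indefinitely. Consider an arm of value $x$ whose first pull occurs in state $s$. Let $T_s(x)\in[1,n]$ be the expectation of the minimum of $n$ and the number of times this arm is pulled. By time invariance, $T_s(x)$ does not depend on when the arm is drawn, nor on the distribution of the pool.

Put $V_s(j)=\sum_{i<j}T_s(x_i)$. Say that $s$ *favours* $j$ if
$$p\,T_s(x_j)>\frac{V_s(j)}{2H}.$$
We have $p=O(n^{-\gamma\beta})$ and $H=O(\ln n)$. So, for large $n$, if $s$ favours $j$ then $V_s(j+1)\ge n^{\gamma\beta/2}V_s(j)$. The sequence $V_s$ is increasing, with $V_s(1)\ge1$ and $V_s(m+1)\le(m+1)n\le n^3$. Each state therefore favours at most $6/(\gamma\beta)<q$ indices. Since $m=qS$, some index $j$ is favoured by no state.

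Take $F=F_j$, and let $Q_s=E[(x_j-\boldsymbol\mu)T_s(\boldsymbol\mu)]$. Every value other than $x_j$ loses at least $g$, so $Q_s\ge g\,E[T_s(\boldsymbol\mu)\mathbf 1\{\boldsymbol\mu\ne x_j\}]$. By (10) and the choice of $j$, also $Q_s\ge gV_s(j)/(2H)\ge g\,p\,T_s(x_j)$. Adding these inequalities,
$$Q_s\ge\frac g2\,E[T_s(\boldsymbol\mu)]\qquad\text{for every }s.$$

Let $\nu_s$ be the expected number of arms whose first pull occurs in state $s$ by time $\lceil n/2\rceil$. These arms, over all $s$, occupy the first $\lceil n/2\rceil$ steps, so $\sum_s\nu_sE[T_s(\boldsymbol\mu)]\ge n/2$. Each of them has at least $n/2$ steps available before the horizon ends. Its number of pulls within the horizon is therefore at least half of its number of pulls truncated at $n$. Hence
$$regret(n)\ge\frac12\sum_s\nu_sQ_s\ge\frac{ng}8=\frac d{8q}\cdot\frac nS.\qquad\square$$

## 5 Conclusion and Discussion

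For values in $[0,1]$ and power-law tail bounds, we have determined the memory needed for regret of optimal order with non-retainable arms. With a clock, one bit suffices, and memoryless policies lose a power of $n$. Without a clock, the number of states needed is of order $n^{1/(\beta+1)}$.

Two questions remain open. The coupling in Theorem 4 requires $\beta\ge1$, so for $\beta<1$ our memoryless lower bound is only a worst-case statement over $\mathcal F(D)$. We also do not know whether a clock and a bounded number of states can match unlimited memory when Assumption 1 fails.
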